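# UPPER AND LOWER STABILITY ESTIMATES FOR OBLIQUE SWEEPING PROCESSES OVER PERTURBED POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the process $-\dot x\in MN(x;\Theta(b(t)))$, where $\Theta(b)$ is given by a finite linear inequality system of rank $n$ with right-hand side $b$, and $M$ is linear and injective. We prove that if solutions are unique for all Lipschitz $b$, then they are Hölder continuous in $b$, with exponent $2^{-\lfloor n/2\rfloor}$ in the uniform norm, on sets of inputs of uniformly bounded variation. The exponent is optimal for every $n$. If the normals are positively linearly independent, no bound on the variation is needed. In particular, every uniquely solvable Skorokhod problem in an orthant with a nonsingular reflection matrix has a solution map that is Hölder continuous on bounded sets of continuous inputs. We also prove that a process which is not Lipschitz stable has modulus of continuity at least $c\sqrt\delta$.

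*Key words and phrases.* Linear inequality system, right-hand side perturbation, sweeping process, Skorokhod problem, Hölder stability.

## 1. Introduction

Fix a real Banach space $X$, an index set $T=\{1,\dots,m\}$, and nonzero functionals $a_i^*\in X^*$, $i\in T$, whose span has dimension $n$. For $b\in\mathbb R^m$ put

$$\Theta(b)=\{x\in X\mid \langle a_i^*,x\rangle\le b_i,\ i\in T\}.$$

By the Farkas lemma, the normal cone $\mathcal F(x,b)=N(x;\Theta(b))$ is generated by the $a_i^*$ that are active at $x$. Let $M$ be an injective linear map from the span of the $a_i^*$ into $X$, not necessarily symmetric or monotone. We consider the *oblique sweeping process*

$$-\dot x(t)\in M\mathcal F(x(t),b(t)),\qquad t\in[0,1]. \tag{1.1}$$

Its implicit discretization, the *catching-up scheme*, is a chain of affine variational inequalities under right-hand side perturbations:

$$x_k-x_{k+1}\in M\mathcal F\big(x_{k+1},b((k+1)h)\big),\qquad 1/h\in\mathbb N. \tag{1.2}$$

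We seek upper and lower estimates for the *modulus of continuity*

$$\omega(\delta)=\sup\|x-x'\|_\infty .$$

The supremum runs over solutions $x,x'$ with $x(0)=x'(0)$ whose inputs $b,b'$ are Lipschitz and satisfy $\|b-b'\|_\infty\le\delta$ and $\operatorname{Var}b+\operatorname{Var}b'\le1$.

A single step of (1.2) is well understood. Yao and Yen [16] estimated the Fréchet normal cone to the graph of $\mathcal F$ in order to study Lipschitzian stability. Qui [13] showed that their upper estimate, which is exact for linearly independent active normals, can be strict for positively linearly independent ones. Exact coderivative formulas are given in [8], and conditions for a unique Lipschitzian solution in [11].

The number of steps in (1.2) is unbounded, so these results do not control $\omega$. For symmetric positive definite $M$, Moreau's monotonicity argument [12] gives a square-root estimate, even for general convex sets. For other $M$, sufficient conditions for Lipschitz continuity are due to Harrison and Reiman [7], Dupuis and Ishii [6], and Krejčí and Vladimirov [9, 10]. Independently moving faces are treated in [10]. Uniqueness can fail although every step is uniquely solvable, as Mandelbaum showed (see [1], and also [4]). Bass and Burdzy [2] completed the study of uniqueness in the planar quadrant. As far as we know, uniqueness alone has yielded only continuity without a rate, by compactness. This leaves two questions.

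**Question 1.** *Does uniqueness for (1.1) force a rate of stability, and what is the best such rate?*

**Question 2.** *How close to Lipschitz stable can a process be without being Lipschitz stable?*

We show that uniqueness for all Lipschitz inputs implies

$$\omega(\delta)\le C\delta^{\,2^{-\lfloor n/2\rfloor}},\qquad 0<\delta\le1,$$

with no constraint qualification (Theorem 3.1). For each $n$ this rate is attained with a positive definite $M$ (Theorem 4.1). It is also the exact worst-case order of (1.2) among uniquely solvable processes of rank $n$ with Lipschitz inputs. Under positive linear independence the estimate extends to bounded sets of merely continuous inputs, and this extension can fail without that assumption. As to Question 2, either the process is Lipschitz stable or $\omega(\delta)\ge c\sqrt\delta$ on $(0,1]$ (Theorem 4.2).

Several tools are borrowed. Passing to the difference of two solutions goes back to Mandelbaum. Products of oblique projections are used in [9, 10], and their link with dynamic complementarity was also the subject of unpublished work by Kozyakin, Mandelbaum and Vladimirov, which we have not seen. Lemma 3.2 adapts arguments of [6, 14], and Lemma 3.4(a) is classical; see [3]. The new steps are an induction on the rank by shadowing, an improvement in rank three, and the lower estimates.

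Section 2 collects preliminaries. Sections 3 and 4 contain the upper and the lower estimates.

## 2. Basic definitions and preliminaries

Put $d_i=Ma_i^*$ and $R=(\langle a_i^*,d_j\rangle)_{i,j\in T}$. The space $\mathbb R^m$ carries the maximum norm, and $\operatorname{osc}b=\sup_{s,t}\|b(s)-b(t)\|$. The letters $C,c$ denote positive constants, which may change from line to line and do not depend on inputs, paths or $\delta$. The $a_i^*$ are *positively linearly independent* if no nontrivial combination of them with nonnegative coefficients vanishes.

**Definition 1.** Let $b$ be continuous. A *solution* of (1.1) is a function $x$ with $x(t)\in\Theta(b(t))$ for all $t$ and

$$x(t)=x(0)-\sum_i y_i(t)d_i,\qquad \int_0^1\big(b_i-\langle a_i^*,x\rangle\big)\,dy_i=0\quad(i\in T),$$

where the $y_i$ are continuous and nondecreasing, with $y_i(0)=0$.

The slacks $z_i=b_i-\langle a_i^*,x\rangle$ then solve the *Skorokhod problem*

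$$z=f+Ry\ge0,\qquad \int_0^1 z_i\,dy_i=0, \tag{2.1}$$

with $f_i=b_i-\langle a_i^*,x(0)\rangle$. Every nonsingular $R$ occurs: take $X=\mathbb R^n$, $a_i^*=e_i$ and $M=R$.

For $J\subset T$ let

$$V_J=\operatorname{span}\{d_i\mid i\in J\},\qquad K_J=\{x\mid\langle a_i^*,x\rangle=0,\ i\in J\},\qquad V=V_T.$$

The *rank* of $J$ is $\dim V_J$, and $J$ is *independent* if its rank is $|J|$.

By Carathéodory's theorem, any $v=\sum\xi_id_i$ can be written with coefficients $\xi'$ that have independent support and satisfy $\xi_i\xi_i'>0$ on it. We call this *reducing* $\xi$. Reduction preserves $\sum\xi_ia_i^*$, $R\xi$ and $R^\top\xi$, and it gives $\|\xi'\|\le C\|v\|$. It can be done measurably, since there are finitely many supports.

Our first condition is a static one.

**(P)** $\det R_{JJ}>0$ for every nonempty independent $J$.

Under (P) we have $X=V_J\oplus K_J$ for every $J$, as one sees from a maximal independent subset of $J$. Let $\pi_J$ be the projection onto $K_J$ along $V_J$. Whenever (P) holds, we rescale the inequalities so that $\langle a_i^*,d_i\rangle=1$; this affects only constants. Then

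$$\pi_iv=v-\langle a_i^*,v\rangle d_i .$$

We regard these projections as operators on $V$. The second condition is the following.

**(S)** Every finite product of the $\pi_i$ has spectral radius at most $1$.

Both conditions pass to the subsystem with index set $J$, which acts on $V_J$.

We use three published facts about a square matrix $B$.

* **(F1)** All principal minors of $B$ are positive if and only if $\max_i\xi_i(B\xi)_i>0$ for all $\xi\ne0$ [5, Section 3.3].
* **(F2)** Suppose that $\xi_i(B^\top\xi)_i\le0$ for all $i$ implies $B^\top\xi=0$. If the system $\lambda\ge0$, $q+B\lambda\ge0$ is feasible, then it has a solution with $\lambda^\top(q+B\lambda)=0$ [5, Section 3.5].
* **(F3)** Suppose that each principal submatrix of $B$ maps some nonnegative vector to a positive one. Then (2.1) with matrix $B$ is solvable for every continuous $f$ with $f(0)\ge0$, and every solution satisfies $\operatorname{osc}y\le C\operatorname{osc}f$ [4]; see also [15].

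**Definition 2.** Let $\delta\ge0$. A *$\delta$-path* is a Lipschitz curve $w$ in $V$ such that, for some bounded measurable $\xi$ and almost all $t$,

$$\dot w=-\sum_i\xi_id_i,\qquad \xi_i\langle a_i^*,w\rangle\ge-\delta|\xi_i|\quad(i\in T).$$

Its *length* is $\operatorname{Var}w$. Given a path, we take $\xi$ reduced. For $0<\alpha\le1$, the system has *property* $(H_\alpha)$ if every $\delta$-path starting at $0$ satisfies

$$\|w\|_\infty\le C\delta^\alpha(\operatorname{Var}w)^{1-\alpha}.$$

Since $\|w\|_\infty\le\operatorname{Var}w$, property $(H_\alpha)$ implies $(H_{\alpha'})$ for $\alpha'\le\alpha$. Under (P), the segment from $v$ to $\pi_iv+\theta d_i$ is a $\delta$-path if $|\theta|\le\delta$, because $\langle a_i^*,\cdot\rangle$ moves monotonically to $\theta$ along it. We call it a *$\delta$-step* with letter $i$, and an *exact step* if $\theta=0$.

**Lemma 2.1.** (a) *If $x,x'$ are solutions with $x(0)=x'(0)$ and $\|b-b'\|_\infty\le\delta$, then $x-x'$ is a $\delta$-path after a change of time.*

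(b) *Every $\delta$-path $w$ starting at $0$ equals $x-x'$ for two solutions starting at $0$, with Lipschitz inputs such that $\|b-b'\|_\infty\le\delta$ and $\operatorname{Var}b+\operatorname{Var}b'\le C\operatorname{Var}w$.*

*Proof.* (a) In the time $t+\sum_i(y_i+y_i')(t)$ the functions $y,y'$ are Lipschitz. Put $\xi=\dot y-\dot y'$. Almost everywhere, $\xi_i>0$ implies
$$\langle a_i^*,x\rangle=b_i\ge b_i'-\delta\ge\langle a_i^*,x'\rangle-\delta.$$
The case $\xi_i<0$ is symmetric.

(b) Parametrize $w$ on $[0,1]$. Take $x=-\int\sum\xi_i^+d_i$, $x'=-\int\sum\xi_i^-d_i$ and

$$b_i=\max\{\langle a_i^*,x\rangle,\langle a_i^*,x'\rangle-\delta\},\qquad b_i'=\max\{\langle a_i^*,x'\rangle,\langle a_i^*,x\rangle-\delta\}. \tag{2.2}$$

The index $i$ is active for $x$ when $\xi_i>0$, and for $x'$ when $\xi_i<0$. The bounds follow from (2.2) and $\|\xi\|\le C\|\dot w\|$. □

**Lemma 2.2.** *Assume* (P).

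(a) *Let $\Theta(\beta)\neq\emptyset$, $\varepsilon\ge0$ and $\langle a_i^*,u\rangle\le\beta_i+\varepsilon$ for all $i$. There is a unique $u^+$ with $u-u^+\in M\mathcal F(u^+,\beta)$, and $\|u-u^+\|\le C\varepsilon$.*

(b) *If $b$ is Lipschitz and all $\Theta(b(t))$ are nonempty, then a solution with Lipschitz $y$ starts from each point of $\Theta(b(0))$. Every solution with a continuous input satisfies $\operatorname{Var}x\le C\operatorname{Var}b$.*

(c) *If the $a_i^*$ are positively linearly independent, then for every continuous $b$ a solution starts from each point of $\Theta(b(0))$. Every solution then satisfies $\operatorname{Var}x\le C\operatorname{osc}b$.*

*Proof.* Reducing $\xi$ and applying (F1) gives, for both $B=R$ and $B=R^\top$,

$$\xi_i(B\xi)_i\le0\ \text{ for all }i\quad\Longrightarrow\quad\sum\xi_ia_i^*=0. \tag{2.3}$$

(a) Put $q_i=\beta_i-\langle a_i^*,u\rangle$. If the system $\lambda\ge0$, $q+R\lambda\ge0$ were infeasible, there would be $\xi\ge0$ with $R^\top\xi\le0$ and $q^\top\xi<0$. By (2.3), $\sum\xi_ia_i^*=0$ and $\beta^\top\xi<0$, which contradicts $\Theta(\beta)\ne\emptyset$.

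Hence (F2) provides a complementary solution $\lambda$, which we reduce. Set $u^+=u-\sum\lambda_id_i$. By (F1),
$$c\|\lambda\|^2\le\max_i\lambda_i(R\lambda)_i=\max_i(-\lambda_iq_i)\le\varepsilon\|\lambda\|.$$
Uniqueness follows by applying (2.3) to the difference of two multipliers.

(b) Let $L$ be a Lipschitz constant of $b$, and let $x_h$ interpolate (1.2) linearly. By (a), $\dot x_h=-\sum\lambda_i^hd_i$ with $0\le\lambda^h_i\le CL$, and

$$\langle a_i^*,x_h\rangle\le b_i+CLh,\qquad \lambda_i^h>0\ \Rightarrow\ \langle a_i^*,x_h\rangle\ge b_i-CLh. \tag{2.4}$$

A weak\* limit point of $\lambda^h$ as $h\to0$ therefore defines a solution.

Next take any solution with $\operatorname{Var}b<\infty$, and change time so that $y$ and $b$ are Lipschitz. Almost everywhere $\dot x=-\sum_{i\in J}\lambda_id_i$ with $J$ independent and active, and $\langle a_i^*,\dot x\rangle=\dot b_i$ for $i\in J$. Thus $\lambda_J=-R_{JJ}^{-1}\dot b_J$, which gives the bound.

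(c) By (2.3), no nonzero $\xi_J\ge0$ satisfies $R_{JJ}^\top\xi_J\le0$. By Ville's theorem of the alternative, $R$ satisfies the hypothesis of (F3). Finally, $\operatorname{Var}x\le C\operatorname{osc}y$ because $y$ is monotone. □

## 3. Upper estimate

**Theorem 3.1.** *Let $\alpha=2^{-\lfloor n/2\rfloor}$. The following are equivalent.*

(i) *For every Lipschitz $b$ and every initial point, (1.1) has at most one solution.*

(ii) *Conditions* (P) *and* (S) *hold.*

(iii) *There is $C$ such that any two solutions with continuous inputs $b,b'$ of bounded variation satisfy*

$$\|x-x'\|_\infty\le C\big(\delta+\delta^\alpha\ell^{1-\alpha}\big), \tag{3.1}$$

*where $\delta=\|x(0)-x'(0)\|+\|b-b'\|_\infty$ and $\ell=\operatorname{Var}b+\operatorname{Var}b'$.*

*If these conditions hold and the $a_i^*$ are positively linearly independent, then (3.1) holds for all continuous inputs with $\ell=\operatorname{osc}b+\operatorname{osc}b'$.*

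The main task is to derive $(H_\alpha)$ from (ii). **Condition (P) is assumed from here through Proposition 3.8.**

A word $i_1\dots i_r$ acts as $\pi_{i_r}\cdots\pi_{i_1}$. A *$J$-block* is a word over $J$ that contains every letter of $J$ and whose last letter occurs only once. Every word over $J$ splits into $J$-blocks followed by a word that omits a letter. We call $J\ne\emptyset$ *contracting* if, for some $k$, every product of $k$ $J$-blocks has norm at most $1/2$ on $V_J$. Sets of rank one are contracting, since their projections vanish on $V_J$.

**Lemma 3.2.** *Suppose that every nonempty subset of $J$ is contracting. Then:*

(a) *every chain of exact steps with letters in $J$ that starts at $v\in V$ has length at most $C\|v\|$;*

(b) *the points reached from $0$ by $1$-steps with letters in $J$ form a bounded set;*

(c) *the subsystem $J$ has $(H_1)$.*

*Proof.* We prove (a) and (b) by induction on $|J|$, the empty set being trivial. The component $\pi_Jv$ does not move, so assume $v\in V_J$. By induction, a block or a word omitting a letter, started at $v$, has length at most $C\|v\|$. Every $k$ blocks halve the norm, so summing a geometric series gives (a).

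By induction and linearity, $k$ blocks of $1$-steps send $v$ to $Sv+e$, where $\|S\|\le1/2$ and $\|e\|\le C$. The intermediate points have norm at most $C(\|v\|+1)$. This gives (b).

Let $B$ be the closed convex hull of the set in (b). It is symmetric and contains $\pm d_i$ for $i\in J$, so it is the unit ball of a norm $\mu$ on $V_J$. It is invariant under the maps $v\mapsto\pi_iv\pm d_i$.

Let $w$ be a $\delta$-path of the subsystem, and consider a time at which $r=\mu(w)>\delta$. If $\xi_i>0$, then $\langle a_i^*,w\rangle+r>0$ and
$$w-(\langle a_i^*,w\rangle+r)d_i=\pi_iw-rd_i\in rB.$$
So $-\xi_id_i$ is a feasible direction of $rB$ at $w$. The same holds if $\xi_i<0$. Thus $\mu(w)$ is nonincreasing while it exceeds $\delta$, which proves (c). □

The system is *irreducible* if no subspace of $V$ other than $\{0\}$ and $V$ is invariant under all $\pi_i$.

**Lemma 3.3.** *If the system is reducible, there is a partition $T=J_1\cup J_2$ into nonempty sets with*
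$$V=V_{J_1}\oplus V_{J_2},\qquad V_{J_2}\subset K_{J_1}.$$
*If these subsystems have $(H_{\alpha_1})$ and $(H_{\alpha_2})$, then the system has $(H_{\alpha_1\alpha_2})$.*

*Proof.* Let $W$ be a nontrivial invariant subspace. Put $J_2=\{i\mid d_i\in W\}$ and $J_1=T\setminus J_2$. For $v\in W$ we have $\langle a_i^*,v\rangle d_i\in W$, so $W\subset K_{J_1}$. Hence $W\cap V_{J_1}=\{0\}$. Since $V_{J_2}\subset W$ and $V=V_{J_1}+V_{J_2}$, we obtain $W=V_{J_2}$ and the splitting.

By homogeneity it suffices to consider a $\delta$-path $w=w_1+w_2$ from $0$ of length $1$, with $\delta\le1$. Both components have length at most $C$. The first is a $\delta$-path of $J_1$, so $\|w_1\|_\infty\le C\delta^{\alpha_1}$. The second is therefore a $C\delta^{\alpha_1}$-path of $J_2$, so $\|w_2\|_\infty\le C\delta^{\alpha_1\alpha_2}$. □

A norm $\nu$ on $V$ is *invariant* if $\nu\circ\pi_i\le\nu$ for all $i$. Put

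$$J(u)=\{i\mid\langle a_i^*,u\rangle=0\},\qquad U_J=\{u\in V\mid\langle a_i^*,u\rangle\langle a_i^*,\pi_Ju\rangle>0\ \text{ for all }i\notin J\}.$$

For $u\in V\setminus\{0\}$, the rank of $J(u)$ is less than $n$, because $V\cap K_T=\{0\}$.

**Lemma 3.4.** (a) *An irreducible system satisfying* (S) *has an invariant norm.*

(b) *An invariant norm $\nu$ satisfies $\nu\circ\pi_J\le\nu$ for all $J$, and it is nonincreasing along $0$-paths.*

(c) *If $\nu$ is invariant and $u\in U_J$, then for small $\delta$ the function $\nu\circ\pi_J$ is nonincreasing along $\delta$-paths in a fixed neighborhood of $u$.*

*Proof.* (a) Let $\mathcal S$ consist of the identity and all products of the $\pi_i$, and let $\mathcal A$ be its linear span. Suppose that $E\in\mathcal A$ and $\operatorname{tr}(SE)=0$ for all $S\in\mathcal A$. All positive powers of $SE$ then have trace zero, so $SE$ is nilpotent. If $Ev\ne0$, irreducibility gives $S\in\mathcal A$ with $SEv=v$, a contradiction.

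Thus the trace form is nondegenerate on $\mathcal A$. By (S), $|\operatorname{tr}(SS')|\le n$ for $S,S'\in\mathcal S$, so $\mathcal S$ is bounded. Take $\nu(v)=\sup_{S\in\mathcal S}\|Sv\|$.

(b) For the first claim we may take $J$ nonempty and independent. The average $G$ of the $\pi_i$, $i\in J$, is $\nu$-nonexpansive and fixes $V\cap K_J$. Also, $\mathrm{Id}-G$ is a bijection of $V_J$. Hence the Cesàro means of the powers of $G$ converge to $\pi_J$, and the claim follows.

Now let $z\in V\cap K_J$. Suppose that $\gamma_i=\xi_i/\langle a_i^*,z\rangle$ is defined and nonnegative for each $i\notin J$. For small $h>0$, convexity gives

$$\nu\Big(z-h\pi_J\sum_i\xi_id_i\Big)=\nu\Big(\pi_J\Big[z+h\sum_{i\notin J}\gamma_i(\pi_iz-z)\Big]\Big)\le\nu(z). \tag{3.2}$$

Along a $0$-path take $z=w(t)$ and $J=J(z)$. A Lipschitz function has zero derivative almost everywhere on its zero set. So $\dot w=\pi_J\dot w$ for almost every $t$, and (3.2) shows that $\nu(w)$ has nonpositive derivative.

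(c) Apply (3.2) with $z=\pi_Jw(t)$. □

We say that a function $\mu$ on $V$ *gains $O(\delta^\alpha)$ near $u$* if $u$ has a neighborhood $O$ such that, for all small $\delta>0$,

$$\mu(w(t_1))\le\mu(w(t_0))+C\delta^\alpha$$

for every $\delta$-path $w:[t_0,t_1]\to O$ of length at most $1$. This property is preserved by finite maxima.

The next lemma uses the stability of a subsystem to shadow a $\delta$-path by a $0$-path.

**Lemma 3.5.** *Let $\nu$ be invariant and $u\ne0$. If $J(u)$ has $(H_\alpha)$, then $\nu$ gains $O(\delta^\alpha)$ near $u$.*

*Proof.* Put $J=J(u)$. Choose a neighborhood $O$ of $u$ on which $|\langle a_i^*,\cdot\rangle|\ge c$ for all $i\notin J$. Let $w$ be a $\delta$-path in $O$ of length at most $1$. If $J=\emptyset$, then $w$ is a $0$-path for small $\delta$, and Lemma 3.4(b) applies. Otherwise define

$$x(t)=-\int_{t_0}^t\sum_{i\in J}\xi_i^+d_i,\qquad g=x-w,\qquad \tilde b_i=\max\{\langle a_i^*,g\rangle,\langle a_i^*,x\rangle-\delta\}\quad(i\in J).$$

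The subsystem $J$ with right-hand side $\tilde b(t)$ is satisfied by $g(t)$. The point $x(t_0)=0$ violates it by at most $\delta$ at time $t_0$. Lemma 2.2 therefore gives a solution $\tilde x$ of this subsystem, with values in $V_J$, such that

$$\dot{\tilde x}=-\sum_{i\in J}\lambda_id_i,\quad\lambda\ge0,\qquad\|\tilde x(t_0)\|\le C\delta,\qquad\operatorname{Var}\tilde x\le C.$$

Let $i\in J$. If $\xi_i>0$, then $\langle a_i^*,g\rangle\le\langle a_i^*,x\rangle+\delta$, and so $\langle a_i^*,\tilde x\rangle\le\tilde b_i\le\langle a_i^*,x\rangle+\delta$. If $\lambda_i>0$, then $\langle a_i^*,\tilde x\rangle=\tilde b_i\ge\langle a_i^*,x\rangle-\delta$.

Hence $x-\tilde x$ is a $\delta$-path of $J$ of length at most $C$. After its initial value is subtracted, it is a $C\delta$-path from $0$. By $(H_\alpha)$, the curve $\tilde w=\tilde x-g$ satisfies

$$\|w-\tilde w\|_\infty=\|x-\tilde x\|_\infty\le C\delta^\alpha. \tag{3.3}$$

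We claim that $\tilde w$ is a $0$-path of the whole system. We have

$$\dot{\tilde w}=-\sum_{i\in J}(\lambda_i-\xi_i^-)d_i-\sum_{i\notin J}\xi_id_i .$$

* If $i\in J$ and $\lambda_i>0$, then $\langle a_i^*,\tilde w\rangle=\tilde b_i-\langle a_i^*,g\rangle\ge0$.
* If $i\in J$ and $\xi_i<0$, then $\langle a_i^*,w\rangle\le\delta$. Thus $\tilde b_i=\langle a_i^*,g\rangle$, and $\langle a_i^*,\tilde w\rangle\le0$.
* If $i\notin J$, then $\xi_i\langle a_i^*,\tilde w\rangle\ge0$ for small $\delta$, by (3.3) and the choice of $O$.

This proves the claim. So $\nu(\tilde w)$ is nonincreasing, and (3.3) finishes the proof. □

**Lemma 3.6.** *If some norm $\mu$ gains $O(\delta^\alpha)$ near every $u\ne0$, then the system has $(H_{\alpha/(1+\alpha)})$.*

*Proof.* Let $w$ be a nonzero $\delta$-path from $0$ of length $\ell$. We may assume $\delta>0$ and, by homogeneity, $\max\mu(w)=2$. Then $\ell\ge c$, and we must show that $\ell\delta^\alpha\ge c$. Only small $\delta$ needs an argument.

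Some arc of $w$ goes from $\mu=1$ to $\mu=2$ inside the compact shell $\{1\le\mu\le2\}$. Cover the shell by finitely many of the given neighborhoods. Using a Lebesgue number, cut the arc into at most $C\ell$ pieces, each of length at most $1$ and contained in one neighborhood. Adding the gains yields $1\le C\ell\delta^\alpha$. □

In the presence of an invariant norm, each additional dimension thus raises $1/\alpha$ by at most one. In rank three this would give the exponent $1/3$, which is too weak for Theorem 3.1. The improvement rests on a planar fact.

**Lemma 3.7.** *Let $J$ have rank two and an invariant norm $\nu$, and suppose that $J$ does not have $(H_1)$. Let $Z\subset V_J$ be convex and invariant under $\pi_i$, $i\in J$. If $Z$ contains a nonzero point, then it is a neighborhood of $0$ in $V_J$.*

*Proof.* Let $P$ be the finite set of points where the $\nu$-unit circle of $V_J$ meets the lines $V_J\cap K_{\{i\}}$, $i\in J$. For distinct $p,q\in P$, draw an arrow $p\to q$ if $q=\pi_ip$ for some $i\in J$.

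Suppose that there is no directed cycle. Then among any $|P|$ successive nontrivial exact steps starting on one of these lines, one multiplies $\nu$ by at most a fixed $\theta<1$. A block of a rank-two subset of $J$, started at a nonzero point, contains a nontrivial step. So all nonempty subsets of $J$ are contracting, and Lemma 3.2 gives $(H_1)$. This contradiction shows that a cycle exists.

For an arrow $p\to q=\pi_ip$, every point of the line $q+\mathbb Rd_i$ projects to $q$ and so has norm at least $1$. Hence the segment $[p,q]$ lies on the unit circle. Consecutive arrows have nonparallel directions, because parallel $d_i$ define the same projection. The cycle therefore never turns back, and it goes all the way around the circle. The convex hull of its vertices is the unit ball.

Let $0\ne v\in Z$. One of two consecutive projections in the cycle sends $v$ to a nonzero multiple $tp$ of a vertex. Then $Z$ contains $t$ times every vertex, and hence a ball about $0$. □

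**Proposition 3.8.** *A system with an invariant norm has $(H_{1/p_n})$, where $p_1=1$, $p_2=2$, and $p_n=n-1$ for $n\ge3$.*

*Proof.* Lemma 3.2 covers $n=1$. Subsystems inherit an invariant norm, so Lemmas 3.5 and 3.6 give the induction step for $n=2$ and for $n\ge4$. It remains to treat $n=3$.

Call $J$ *exceptional* if it does not have $(H_1)$ and $J=J(z)$ for some $z$ with $\nu(z)=1$. Such a $J$ has rank two, and $V\cap K_J=\mathbb Rz$. We claim that, for some $\kappa_J\ge1$, the function $s_J=\kappa_J\,\nu\circ\pi_J$ satisfies:

1. $s_J\ge\nu$ near every nonzero point of $\mathbb Rz$;
2. $s_J\le\nu$ near every nonzero point outside $U_J$.

The set $Z=\{v\in V_J\mid\nu(z+v)\le1\}$ is convex and invariant under $\pi_i$, $i\in J$. If it is a neighborhood of $0$, then $\kappa_J=1$ works, by homogeneity and Lemma 3.4(b). Otherwise $Z=\{0\}$ by Lemma 3.7. In that case $\nu\circ\pi_J<\nu$ off $\mathbb Rz$. The part of the unit sphere outside the open cone $U_J$ is compact and misses $\pm z$. So any $\kappa_J>1$ close enough to $1$ works. This proves the claim.

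Let $\mu$ be the maximum of $\nu$ and the $s_J$ over all exceptional $J$. It is a norm. Fix $u\ne0$. By property 2, the terms with $u\notin U_J$ can be omitted from the maximum near $u$. The other $s_J$ are nonincreasing along $\delta$-paths near $u$, by Lemma 3.4(c).

If $J(u)$ is not exceptional, then $\nu$ gains $O(\delta)$ near $u$ by Lemma 3.5. If $J(u)$ is exceptional, then $u\in U_{J(u)}$, and $\nu$ can be omitted as well by property 1. In both cases $\mu$ gains $O(\delta)$ near $u$. Lemma 3.6 gives $(H_{1/2})$. □

*Proof of Theorem 3.1.* The implication (iii) ⇒ (i) is clear.

(i) ⇒ (ii). By Lemma 2.1(b), every $0$-path from $0$ vanishes identically. If (P) fails, then (F1) gives $\xi\ne0$ with independent support and $\xi_i(R\xi)_i\le0$ for all $i$. Then $w(t)=-t\sum\xi_id_i$ is a nonzero $0$-path from $0$. So (P) holds.

Suppose that a product $S$ has spectral radius greater than $1$. Its expanding subspace contains nonzero vectors $v_k$, $k\ge0$, with $Sv_k=v_{k-1}$ and $v_k\to0$ geometrically. The exact steps forming $S$ lead from $v_k$ to $v_{k-1}$, with total length at most $C\|v_k\|$. Their concatenation, parametrized by arc length, is a nonzero $0$-path from $0$. So (S) holds.

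(ii) ⇒ (iii). We prove $(H_\alpha)$ by induction on $n$. For an irreducible system it follows from Lemma 3.4(a) and Proposition 3.8, because $p_n\le2^{\lfloor n/2\rfloor}$. For a reducible system it follows from Lemma 3.3, because the ranks $n_1,n_2$ of the two parts satisfy
$$\lfloor n_1/2\rfloor+\lfloor n_2/2\rfloor\le\lfloor n/2\rfloor.$$

Given two solutions, translate $x'$ so that it starts at $x(0)$. This adds to $b'$ a constant of norm at most $C\delta$. Lemma 2.1(a) and $(H_\alpha)$ now give (3.1) with $\operatorname{Var}x+\operatorname{Var}x'$ in place of $\ell$. Parts (b) and (c) of Lemma 2.2 yield (iii) and the last assertion, respectively. □

**Corollary 3.9.** *Let $R$ be a nonsingular $n\times n$ matrix such that (2.1) has at most one solution for every Lipschitz $f$. Then (2.1) has exactly one solution for every continuous $f$ with $f(0)\ge0$, and with $\alpha=2^{-\lfloor n/2\rfloor}$,*

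$$\|z-z'\|_\infty\le C\,\|f-f'\|_\infty^{\alpha}\,\big(\|f\|_\infty+\|f'\|_\infty\big)^{1-\alpha}.$$

*Proof.* Apply Theorem 3.1 and Lemma 2.2(c) with $a_i^*=e_i$, $M=R$, $b=f$ and $x(0)=0$. □

**Corollary 3.10.** *Assume the equivalent conditions of Theorem 3.1. Let $b$ be $L$-Lipschitz, with all $\Theta(b(t))$ nonempty, and let $x_0=x(0)$. Then the linear interpolant of (1.2) satisfies $\|x_h-x\|_\infty\le CLh^{2^{-\lfloor n/2\rfloor}}$.*

*Proof.* By (2.4), $x_h-x$ is a $CLh$-path from $0$ of length at most $CL$. Apply $(H_\alpha)$. □

**Remark 1.** Corollary 3.9 covers the critical matrices of [2] in every dimension, provided their principal minors are positive. These are the matrices $R=\mathrm{Id}-Q$, where $Q$ has zero diagonal and $(|Q_{ij}|)$ has spectral radius $1$. Indeed, the Frobenius normal form of $(|Q_{ij}|)$ makes all $\pi_i$ block triangular. On each diagonal block they are nonexpansive for the $\ell^1$ norm weighted by a left Perron vector. So (S) holds.

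## 4. Lower estimate

We first complete the answer to Question 1.

**Theorem 4.1.** *Let $n\ge1$ and $\alpha=2^{-\lfloor n/2\rfloor}$. On $X=\mathbb R^n$ with $a_i^*=e_i$, there is a positive definite matrix $M$ satisfying* (P) *and* (S) *for which*

$$\omega(\delta)\ge c\,\delta^\alpha,\qquad0<\delta\le1.$$

*Moreover, for every small $h$ there is a $1$-Lipschitz input for which $\|x_h-x\|_\infty\ge c\,h^\alpha$.*

*Proof.* For $n=1$ take $M=1$ and $x(0)=0$. A single $\delta$-step gives the first claim. An input that vanishes at the grid points and dips to $-h/2$ gives the second. For larger odd $n$ we add an uncoupled coordinate to the example below. So let $n=2k$.

Let $M$ be block lower bidiagonal, with

$$B=\begin{pmatrix}1&1\\-1&1\end{pmatrix}$$

on the diagonal and $\frac12B$ directly below it. In the Euclidean norm, $\langle u,Mu\rangle\ge(1-1/\sqrt2)\|u\|^2$, so (P) holds. The $\pi_i$ are block triangular. Each diagonal block is the identity, $(s,t)\mapsto(0,s+t)$, or $(s,t)\mapsto(s-t,0)$. These maps are nonexpansive in the $\ell^1$ norm, so (S) holds.

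Consider points $w=(t_1,0,t_2,0,\dots,t_k,0)$. A *turn at $j$* is a step with letter $2j-1$ and parameter $\theta$, followed by an exact step with letter $2j$. It preserves the form of $w$, has length $O(|t_j|+|\theta|)$, and changes only

$$t_j\mapsto2\theta-t_j,\qquad t_{j+1}\mapsto t_{j+1}+\theta-t_j.$$

Coordinates with index greater than $k$ are to be ignored.

Put $r_j=\delta^{2^{-j}}$. We claim that, for small $\delta$ and each $j\le k$, a $\delta$-path of length $O(1)$ leads from $0$ to such a point with $|t_j|\ge cr_j$ and $\|w\|\le Cr_j$.

For $j=1$, make $N=\lceil\delta^{-1/2}\rceil$ turns at $1$, with $\theta=\pm\delta$ chosen to increase $|t_1|$ by $2\delta$ each time. Then $|t_1|=2N\delta$ and $t_2=t_1/2$. The length is $O(N^2\delta)=O(1)$.

To pass from $j$ to $j+1$, use only $\theta=0$. A turn at $j$ followed by a turn at $j+1$, repeated $N$ times, acts by

$$(t_j,t_{j+1})\mapsto(-1)^N(t_j,\ t_{j+1}-Nt_j).$$

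It preserves $t_{j+2}-\frac12t_{j+1}+\frac14t_j$ and all remaining coordinates. Take $N=\lceil r_j^{-1/2}\rceil$. Then $|t_{j+1}|\ge(cN-C)r_j$, which is at least a constant multiple of $r_{j+1}$ for small $\delta$. Also $\|w\|\le Cr_{j+1}$, and the added length is $O(N^2r_j)=O(1)$. This proves the claim.

Take $j=k$, scale the path by a fixed small factor, and apply Lemma 2.1(b). This gives the bound on $\omega$ for small $\delta$, and hence on $(0,1]$ by monotonicity.

For the scheme, take $\delta=h$. The path is a $0$-path except on $O(h^{-1/2})$ segments of length $O(h)$, each going from a point $\pi_1v$ to $\pi_1v+\theta d_1$. Parametrize it on $[0,1]$ with bounded speed, inserting pauses so that each of these segments occupies the middle third of a grid cell.

In (2.2), replace $\delta$ by a nonnegative $3$-Lipschitz function that equals $h$ on those thirds and vanishes at all grid points. Then $x,x'$ are still solutions, and $b,b'$ are Lipschitz uniformly in $h$. The two inputs agree on the grid, so (1.2) returns the same output for both. Since $\|x(1)-x'(1)\|\ge ch^\alpha$, one of the two errors is at least $ch^\alpha/2$. A fixed rescaling makes the inputs $1$-Lipschitz. □

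**Remark 2.** Positive linear independence cannot be omitted from the last assertion of Theorem 3.1. Add the normals $-e_1,-e_2$ to the example with $n=2$. Conditions (P) and (S) persist. Every $\delta$-path can now be written with $\xi\ge0$, so (2.2) gives $x=w$, $x'=0$, and inputs bounded by $C\|w\|_\infty+\delta$. Making $\lceil1/\delta\rceil$ turns produces uniformly bounded inputs at distance at most $\delta$ whose solutions are at distance at least $2$. The solution map is therefore not uniformly continuous on bounded sets.

We now answer Question 2. Call the process *Lipschitz stable* if all solutions with continuous inputs satisfy

$$\|x-x'\|_\infty\le C\big(\|x(0)-x'(0)\|+\|b-b'\|_\infty\big).$$

**Theorem 4.2.** *If* (P) *holds and every nonempty subset of $T$ is contracting, then the process is Lipschitz stable. In every other case, $\omega(\delta)\ge c\sqrt\delta$ for $0<\delta\le1$.*

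*Proof.* The first assertion follows from Lemmas 2.1(a) and 3.2(c), after translating one solution as before. If uniqueness fails for some Lipschitz input, then $\omega\ge c$ by scaling. So assume (P) and (S), and take a minimal nonempty set that is not contracting. Paths of a subsystem are paths of the system, so we may suppose that this set is $T$. Lemma 3.2 applies to all proper subsets. In particular, $T$-blocks have uniformly bounded norms.

*Step 1: the products of the $\pi_i$ are bounded.* Suppose that the system is reducible, with the splitting of Lemma 3.3. Every product is then block triangular, and its diagonal parts are given by the subwords over $J_1$ and $J_2$. For a word of $k$ $T$-blocks, each subword contains at least $k$ blocks of its own alphabet. The diagonal parts are thus $O(q^k)$ for some $q\in(0,1)$, and the off-diagonal part is $O(kq^k)$. This makes $T$ contracting, a contradiction. So the system is irreducible, and Lemma 3.4(a) applies.

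*Step 2: each block contains a sensitive step.* For every $k$ there is a word $i_1\dots i_r$ of $k$ blocks whose product $S$ has norm greater than $1/2$. Choose $\phi_r\in V^*$ with $\|\phi_r\|=1$ and $\|\phi_r\circ S\|\ge1/2$. Put $\phi_{j-1}=\phi_j\circ\pi_{i_j}$. By Step 1, $\|\phi_j\|\ge c$ for all $j$.

Fix a block. Let $\phi$ be the functional at its last position, and let $\varepsilon$ be the largest value of $|\phi_j(d_{i_j})|$ in it. Read the block backwards. Suppose that $|\phi(d_i)|\le C\varepsilon$ for all $i$ in the set $I$ of letters met so far, and that position $j$ carries the next new letter.

Then $\phi_j=\phi\circ S'$, where $S'$ is a product with letters in $I$. The operator $S'-\mathrm{Id}$ has norm at most $C$ and range in $V_I$. Hence $\|\phi_j-\phi\|\le C\varepsilon$, and so $|\phi(d_{i_j})|\le C\varepsilon$ with a larger constant. After $m$ such stages we obtain $c\le\|\phi\|\le C\varepsilon$. Thus every block has a position $j$ with $|\phi_j(d_{i_j})|\ge c$. Mark one such position in each block.

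*Step 3: construction of the path.* Put $w_0=0$ and $w_j=\pi_{i_j}w_{j-1}+\theta_jd_{i_j}$. Here $\theta_j=\delta\operatorname{sign}\phi_j(d_{i_j})$ at marked positions, and $\theta_j=0$ elsewhere. Since

$$\phi_j(w_j)=\phi_{j-1}(w_{j-1})+\theta_j\phi_j(d_{i_j}),$$

we have $\|w_r\|\ge ck\delta$. By Step 1, $\|w_j\|\le Ck\delta$ for all $j$.

Apart from its marked and last steps, a block consists of at most two chains of exact steps that omit a letter. By Lemma 3.2(a), its length is at most $Ck\delta$. The whole path therefore has length at most $Ck^2\delta$.

Take $k=\lfloor c_0\delta^{-1/2}\rfloor$, with $c_0$ so small that Lemma 2.1(b) gives $\operatorname{Var}b+\operatorname{Var}b'\le1$. Then $\omega(\delta)\ge c\sqrt\delta$ for small $\delta$, and hence on $(0,1]$. □

Theorems 3.1 and 4.2, together with the bound $\omega(\delta)\ge c\delta$ given by a single step, settle the case of low rank.

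**Corollary 4.3.** *Let $n\le3$, with any number of inequalities. Exactly one of the following holds: uniqueness fails for some Lipschitz input; $\omega(\delta)\asymp\sqrt\delta$ as $\delta\to0$; or $\omega(\delta)\asymp\delta$ as $\delta\to0$.*

Condition (P) involves only linearly independent subsystems. Our last result, a dynamic counterpart of the example in [13, Proposition 3.3], shows that these subsystems do not determine the stability of the process.

**Proposition 4.4.** *All three cases of Corollary 4.3 occur for planar systems with positively linearly independent normals in which every linearly independent subsystem is Lipschitz stable.*

*Proof.* Let $a_1^*,a_2^*,a_3^*$ be the unit vectors at the angles $\vartheta_i=0,\ \pi/3,\ 2\pi/3$. They lie in an open half-plane. Let

$$M=\begin{pmatrix}1&-\tau/\sqrt3\\ \tau/\sqrt3&1\end{pmatrix},\qquad0\le\tau\le2.$$

This matrix is positive definite, so (P) holds. On the line $K_{\{i\}}$, the projection $\pi_j$ multiplies Euclidean length by

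$$\big|\cos(\vartheta_i-\vartheta_j)+(\tau/\sqrt3)\sin(\vartheta_i-\vartheta_j)\big|.$$

For $i\ne j$ this factor is $(1+\tau)/2$ in one cyclic direction and $|1-\tau|/2$ in the other. Every pair is contracting, since $|1-\tau^2|/4<1$. So every linearly independent subsystem is Lipschitz stable.

If $\tau<1$, then $T$ is also contracting, and the process is Lipschitz stable. If $\tau=1$, then (S) holds but $T$ is not contracting, so $\omega(\delta)\asymp\sqrt\delta$. If $\tau>1$, a cyclic product has spectral radius $((1+\tau)/2)^3>1$, and uniqueness fails. □
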